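# Strategic Experimentation without Monitoring: What Cheap Talk Achieves in Large Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study $N$ players who face the same bandit problem, observe neither one another's actions nor one another's payoffs, and can send private cheap-talk messages. Suppose that there are finitely many states and arms, that each state has a unique best arm, and that short experiments separate any two states at an infinite rate, as they do with Brownian payoffs. Then, at every full-support prior, a sufficiently large group with sufficiently short periods has a perfect Bayesian equilibrium in which each player gets almost the full-information payoff. In the two-state model with a safe and a risky arm, the condition on the rate is also necessary: without it, nobody experiments below a cut-off that is independent of $N$, even with a mediator. For this model and periods no longer than $N^{-2}$, I determine up to logarithmic factors how low the prior can be. A planner experiments down to priors of order $1/N$. The equilibrium threshold is $N^{-5/6}$ under purely Brownian learning, and $1/N$ when Brownian learning is combined with Poisson good news.

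*JEL classification:* C73, D82, D83.

*Keywords:* Strategic Experimentation, Cheap Talk, Hidden Actions, Multi-Armed Bandit, Free-Riding.

## 1 Introduction

Much of what people know about new options is hearsay. Think of growers in distant regions who wonder about a new seed variety. Each would like the others to try it first. None can see what another has planted or harvested. They can talk, but a grower who claims to have run a trial may have planted the old variety and made up the result. Can such a group learn anything that none of its members would find worth learning alone?

Heidhues, Rady and Strack (2012, 2015) distinguish three channels of learning in a bandit game: a player's own trials, the actions of the others, and their messages. In a model where one success is conclusive, they find that hiding payoffs can cure the free-rider problem for sufficiently optimistic priors. Actions remain public in their game, so a player who shirks is caught at once. I close this channel too. Players observe only their own outcomes and what they are told, and there is neither money nor commitment.

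The answer turns on a statistical property of short experiments. Let $D(t)$ be the total variation distance between the outcomes, in two states of the world, of an experiment of length $t$. Call $\lim_{t\to0}D(t)/t$ the *separation rate*. It is finite for Poisson news. It is infinite when payoffs have a Brownian component whose drift depends on the state.

Proposition 1 concerns the two-state model with a safe and a risky arm. If the separation rate is finite, there is a cut-off prior below which nobody ever experiments, whatever the size of the group and however communication is organized. With conclusive successes, this is the single-agent cut-off. The reason is that a player can skip an experiment and counterfeit its outcome.

Proposition 2 allows any finite number of states and arms, with a unique best arm in each state. If every two states are separated at an infinite rate, a large group with short periods gets arbitrarily close to the full-information payoff at every full-support prior. This includes priors at which a lone player would never explore. In the two-armed model, an infinite separation rate is therefore necessary and sufficient for talk alone to make large groups efficient at all priors.

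The equilibrium pays for information with information. A player chooses between two ways of being told what others have found, one more useful in one state and the other more useful in another. The choice puts a kink into her value function. An experiment of length $t$ is then worth an amount of order $D(t)$ to her and costs an amount of order $t$. So she experiments in order to choose well, and her choice reveals what she saw. The choices of one team supply the information with which a second team is paid, and vice versa. No deviation is ever punished through off-path beliefs.

Proposition 3 asks how long a shot the group can pursue in the two-armed model with a Brownian component and periods no longer than $N^{-2}$. The planner's cut-off is of order $1/N$. Up to logarithmic factors, the equilibrium threshold is $N^{-5/6}$ if learning is purely Brownian, and no mediator can improve this exponent. If there is Poisson good news as well, the threshold is the planner's, again up to logarithms. The two kinds of news are thus complements. The diffusion makes it possible to reward effort, while jumps supply the rare, convincing evidence with which further players can be recruited.

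The literature that began with Bolton and Harris (1999) and Keller, Rady and Cripps (2005) mostly assumes that actions, outcomes or both are observed. Hörner, Klein and Rady (2022) prove that with public actions and payoffs, a diffusion component permits efficiency in the frequent-action limit for any fixed number of players. Renault, Solan and Vieille (2025) study public actions and private payoffs without talk. Bonatti and Hörner (2011) study hidden effort with public outcomes. Barnea, Schlisselberg and Mansour (2026) sustain exploration by withholding information from shirkers, assuming that arms and rewards are verifiable. I need a large group, but nothing has to be observable or verifiable.

The closest precedent for the reward scheme is Chen, Zhu and Kandasamy (2023). In a static problem of estimating a normal mean, their designer corrupts the data returned to an agent whose submission disagrees with those of her peers, and comes within a factor of two of the minimal social cost. Scoring reports against peers goes back to work such as Miller, Resnick and Zeckhauser (2005), and the usefulness of kinked rewards is known from Li, Hartline, Shan and Wu (2022). The recruitment scheme in Section 5 hides exploration among good recommendations, as in Kremer, Mansour and Perry (2014), Che and Hörner (2018) and Mansour, Slivkins and Syrgkanis (2020), where the designer sees the outcomes. The impossibility part of Proposition 3 starts from a bound on incentives in terms of the variance of continuation values, in the spirit of Sugaya and Wolitzky (2023).

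Section 2 describes the game and Section 3 the cooperative benchmark. Section 4 treats a fixed prior, and Section 5 priors that vanish as the group grows. Section 6 discusses the limits of the analysis. Three lemmas are proved in the Appendix.

## 2 The Model

There are $N$ players, a finite set of arms, and a finite set $\Theta$ of states with a common full-support prior $p$. Players choose arms at dates $t=0,\Delta,2\Delta,\dots$, where $0<\Delta\le1$. The discount rate is normalized to one, and $\delta=e^{-\Delta}$.

In state $\theta$, the payoffs of arm $a$ follow a Lévy process with finite mean $m_a(\theta)$ per unit of time. A player who uses the arm for a period privately observes a path of length $\Delta$. Given the state and the arms used, these paths are independent across players and periods. Player $i$ maximizes
$$\mathbb E\sum_t(1-\delta)e^{-t}\,m_{a_i(t)}(\theta).$$
She never observes another player's arm or path. I write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation in state $\theta$.

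Each choice of arms is preceded by three rounds of simultaneous cheap talk. In each round, a player can address a message in $[0,1]$ to each set of players. The members of that set, and nobody else, see the message and its sender.

An *equilibrium* is a perfect Bayesian equilibrium: behavior is optimal after every history, and beliefs obey Bayes' rule where it applies. The negative results hold for all Nash equilibria. They also allow a *mediator*, who commits to a rule for exchanging private messages with the players and observes nothing else.

For two given states, let $D_a(t)$ be the total variation distance between the laws of arm $a$'s path on $[0,t]$. I assume that $D_a(t)\to0$ as $t\to0$, so nothing is learnt instantly. As $D_a$ is non-decreasing and subadditive, the *separation rate*
$$\nu_a=\lim_{t\to0}\frac{D_a(t)}{t}=\sup_{t>0}\frac{D_a(t)}{t}\in[0,\infty]$$
is well defined. For Poisson arrivals with intensities $\lambda_1$ and $\lambda_0$, it equals $|\lambda_1-\lambda_0|$. With a Brownian component whose drift differs between the states, $D_a(t)$ is at least of order $\sqrt t$, and the rate is infinite.

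The *two-armed model* has states $0$ (bad) and $1$ (good), a safe arm that pays zero, and a risky arm with means $m_0<0<m_1$ and separation rate $\nu$. With $p$ the probability of the good state, define the normalized prior odds
$$\ell=\frac{p\,m_1}{(1-p)|m_0|}.$$
The myopic cut-off is $\ell=1$. Let $k_t\in\{0,1\}$ indicate a player's use of the risky arm. Let $G$ and $B$ be the expectations of $\sum_t(1-\delta)e^{-t}k_t$ in the good and the bad state. Her payoff divided by $pm_1$, which I call her *share*, is $G-B/\ell$.

Let $\mathcal F_t$ be her information just after she has chosen her arm at date $t$. When $\mathbb P_0$ is absolutely continuous with respect to $\mathbb P_1$ on $\mathcal F_t$, her normalized *odds against* the good state are
$$q_t=\frac1\ell\,\frac{d\mathbb P_0}{d\mathbb P_1}\Big|_{\mathcal F_t}.$$
If this is so at all dates, her share equals $\mathbb E_1\sum_t(1-\delta)e^{-t}k_t(1-q_t)$.

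## 3 The Planner's Problem

No player can get more than the full-information payoff $v^*=\sum_\theta p(\theta)\max_am_a(\theta)$, even under a planner who dictates all actions and sees all outcomes. In the two-armed model $v^*=pm_1$, which is a share of one.

**Definition 1.** *Talk is* asymptotically efficient *at the prior $p$ if, for every $\epsilon>0$, there are $N_0$ and $\Delta_0>0$ such that for all $N\ge N_0$ and $\Delta\le\Delta_0$, some equilibrium gives every player at least $v^*-\epsilon$.*

Section 5 uses the following version of the two-armed model. The risky payoff is the sum of a Brownian motion with state-dependent drift and an independent Poisson process with positive jumps of a fixed size and intensities $\lambda_1\ge\lambda_0\ge0$. Let $\rho>0$ be the squared difference in drifts divided by the variance rate.

Hörner, Klein and Rady (2022, Section 3) give the continuous-time planner's solution for this model. Let $\mu_N$ be the positive root of
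$$\tfrac\rho2\,\mu(\mu+1)+(\lambda_1-\lambda_0)\mu+\lambda_0(\lambda_0/\lambda_1)^\mu-\lambda_0=1/N,$$
where the terms in $\lambda_0$ vanish if $\lambda_0=0$. Put $\ell_N^*=\mu_N/(1+\mu_N)$. The optimal average share is zero for $\ell\le\ell_N^*$, and otherwise equals
$$1-\frac{1-(1-\ell_N^*)(\ell_N^*/\ell)^{\mu_N}}{\ell}.$$
The cut-off $\ell_N^*$ is of order $1/N$, and the share tends to one if $N\ell\to\infty$. This share bounds the average share for every $\Delta$. In particular, a lone player has value zero whenever her odds against are at least $\bar q=1/\ell_1^*>1$.

## 4 Strategic Experimentation

### 4.1 Finite Separation Rates

A player who is meant to experiment can play safe instead, simulate an outcome from the bad state, and carry on as if she had observed it. If the state is bad, nothing else changes. The deviation can therefore be deterred only by what happens in the good state.

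Consider a Nash equilibrium of the two-armed model, with or without a mediator. Let $F_\theta$ be the law of one period's risky path. Suppose that a player uses the risky arm at date $t$ and then behaves as her strategy prescribes after the path $X$. Let $g_t(X)\in[0,1]$ be her expected discounted risky time from $t+\Delta$ on, evaluated at that date, conditional on $\mathcal F_t$ and the good state.

**Lemma 1.** *Whenever $q_t$ is defined, almost surely on $\{k_t=1\}$,*
$$(1-\delta)(q_t-1)\le\delta\Big(\int g_t\,dF_1-\int g_t\,dF_0\Big).\tag{1}$$

*Proof.* Take an event $A\in\mathcal F_t$ on which $k_t=1$. On $A$, let the player use the safe arm, draw $X$ from $F_0$, and continue as if she had observed $X$. In the bad state the law of later play is unchanged, so $B$ falls by $(1-\delta)e^{-t}\mathbb P_0(A)$. In the good state, $G$ falls by
$$e^{-t}\,\mathbb E_1\Big[\mathbf 1_A\Big(1-\delta+\delta\int g_t\,d(F_1-F_0)\Big)\Big].$$
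Since $\mathbb P_0(A)=\ell\,\mathbb E_1[q_t\mathbf 1_A]$ and no such deviation is profitable, (1) follows. □

**Proposition 1.** *In the two-armed model, suppose that $\nu<\infty$ and $\ell<1/(1+\nu)$. Then, for every $N$, every $\Delta$ and every mediator, almost surely nobody uses the risky arm in any Nash equilibrium.*

*Proof.* Consider the first date at which some player uses the risky arm with positive probability. Nothing observed so far depends on the state, so $q_t=1/\ell$. The right-hand side of (1) is at most $\delta D(\Delta)\le\delta\Delta\nu\le(1-\delta)\nu$. Hence $1/\ell\le1+\nu$. □

With conclusive successes, $D(\Delta)$ is the success probability per period. The inequality $(1-\delta)(1/\ell-1)\le\delta D(\Delta)$ then says precisely that the prior is at least the single-agent cut-off $p^a$ of Heidhues, Rady and Strack. In their model, experimentation cannot start below that cut-off once actions are hidden.

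### 4.2 Infinite Separation Rates

It is convenient to describe equilibria with a mediator and then let players 1, 2 and 3, the *editors*, take her place.

A *protocol* consists of a mediator who exchanges messages from finite sets with players $4,\dots,N$ at finitely many dates, together with a pure strategy for each of these players. They communicate only with the mediator. The protocol is *admissible* if the following holds for each of them when the others conform:

1. Whatever she reports, each sequence of messages to her has positive probability either in all states or in none.
2. Her strategy is optimal after every history whose messages have positive probability, including histories at which she has deviated.

**Lemma 2.** *For every admissible protocol, the game without a mediator has an equilibrium in which players $4,\dots,N$ obtain their payoffs from the protocol, and the editors learn everything the mediator would learn.*

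*Proof.* See Appendix. □

In each construction I first fix the law of the messages that a player receives, given the state and her own reports. She then faces a discounted dynamic program with finitely many actions, which has a pure strategy that is optimal after every history. Next, I show that optimal reports are informative. Finally, I check that the mediator can generate the promised laws exactly from the reports of other players. There is no need to compute anyone's optimal strategy.

**Proposition 2.** *Suppose that each state has a unique best arm, and that for every two states some arm has an infinite separation rate. Then talk is asymptotically efficient at every full-support prior.*

*Proof.* If one arm is best in all states, there is nothing to prove. Otherwise, scale payoffs so that the flow regrets $\max_bm_b(\theta)-m_a(\theta)$ lie in $[0,1]$. A player's payoff is $v^*$ minus her expected discounted regret.

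*Step 1: Hints.* For each state $\omega$, choose a state $\omega'$ with a different best arm. Choose a belief $\mu^\omega$ with support $\{\omega,\omega'\}$ at which the best arm of $\omega'$ is the unique myopic choice. Let $\pi^\omega$ be an optimal policy for a lone player with prior $\mu^\omega$ and a finite horizon $d$, a multiple of $\Delta$. Define $z^\omega\in\mathbb R^\Theta$ by letting $z^\omega(\vartheta)$ be $\mu^\omega(\vartheta)$ times the discounted regret of $\pi^\omega$ in state $\vartheta$.

Over this horizon, the laws of play in $\omega$ and $\omega'$ differ by at most $\sum_aD_a(d)$ in total variation. Comparison with always using the myopic arm therefore shows that $\pi^\omega$ spends a discounted fraction $1-o(1)$ of the horizon on that arm, in both states. Here $o(1)$ refers to $d\to0$ and is uniform in $\Delta\le d$. Thus $z^\omega/(1-e^{-d})$ converges to a positive multiple of the unit vector $\mathbf 1_\omega$.

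Fix a small $d_0>0$, and let $d$ be $d_0$ rounded up to a multiple of $\Delta\le d_0$. The vectors $z^\omega$ then form a basis, and the inverse of their matrix is bounded uniformly in $\Delta$. Put $\bar w=\min_\vartheta p(\vartheta)/(2|\Theta|)$. There is a $\kappa>0$, independent of $\Delta$, such that for every pair $\theta\ne\theta'$ one can find weights $w^+_\omega,w^-_\omega\in[0,\bar w]$ with
$$\sum_\omega(w^-_\omega-w^+_\omega)\,z^\omega=\kappa(\mathbf 1_\theta-\mathbf 1_{\theta'}).\tag{2}$$

*Step 2: The choice.* For each pair, let $D$ be the distance associated with an arm that separates it at an infinite rate. Fix $t_0\le d_0/2$ such that $\kappa D(t)\ge11t$ for all pairs and all $t\le2t_0$. Take $\Delta\le t_0$, and let $t$ be $t_0$ rounded up to a multiple of $\Delta$.

A *verdict* names the true state with probability $1-t$, and otherwise a uniformly drawn wrong state. A player assigned to the pair $(\theta,\theta')$ hears nothing before date $t$, when she reports $s\in\{+,-\}$. If the verdict is $\vartheta$, she then receives "hint $\omega$" with probability $w^s_\omega\mu^\omega(\vartheta)/p(\vartheta)$. With the remaining probability she is told the verdict. At date $t+d$ she is told the verdict in any case. Given the state, the verdict is independent of what she has seen and done before date $t$.

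*Step 3: Optimal reports are informative.* For any strategy, let $I=\mathbb P_\theta(s=+)-\mathbb P_{\theta'}(s=+)$. Suppose for the moment that the verdict is always correct.

Say that the player *follows hints* if she plays $\pi^\omega$ after hint $\omega$, ignoring her earlier observations, and uses the best arm once she is told the state. By (2), her expected regret from date $t$ on, evaluated at that date, is then
$$\sum_{\omega,\vartheta}z^\omega(\vartheta)\,\mathbb E_\vartheta[w^s_\omega]=r-\kappa I,\qquad\text{where }r=\sum_{\omega,\vartheta}w^-_\omega z^\omega(\vartheta).$$
By using the separating arm until date $t$, she can achieve $I=D(t)$. So she can secure a total regret of at most $t+e^{-t}(r-\kappa D(t))$.

Now take an arbitrary strategy, and let $h$ be her private history at date $t$. Under the prior $\mu^\omega$ updated by $h$, let $\gamma_\omega(h)\ge0$ be the gain over horizon $d$ from replacing $\pi^\omega$ with an optimal policy. Its expectation under $\mu^\omega$ is at most $t$. Indeed, a lone player with this prior could generate $h$ herself at a regret of at most $t$, and then use the better policy for the rest of the horizon. This cannot beat $\pi^\omega$.

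Not following hints therefore saves at most $\sum_\omega\mathbb E^{\mu^\omega}[w^s_\omega\gamma_\omega(h)]\le t$. Her total regret is at least $e^{-t}(r-\kappa I-t)$.

Errors in the verdict change the regret of any strategy by at most $t$. Comparing the two bounds, every optimal strategy satisfies
$$\kappa I\ge\kappa D(t)-t-3te^t\ge t_0.$$

*Step 4: Producing verdicts.* Form two teams, each with $n$ players for every pair of states. Players assigned to the same pair use the same optimal strategy. Given the state, their reports are independent.

Consider a team's vector of frequencies of the report $+$, with one coordinate per pair. By Step 3, its means in any two states differ by at least $t_0/\kappa$ in some coordinate. Estimate the state by the nearest mean, and let $Q$ be the stochastic matrix from states to estimates. By Chebyshev's inequality, $Q$ tends to the identity as $n\to\infty$, uniformly in $\Delta\le t_0$.

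The matrix $Q^*$ of a verdict has entries bounded away from zero. So $Q^{-1}Q^*$ is stochastic for large $n$, and the mediator can garble the estimate into an exact verdict. She serves each team with the other team's verdict, and announces a verdict to all remaining players at date $t$.

This protocol is admissible, and Lemma 2 applies. Every player knows a verdict by date $t+d$, so her regret is at most $2t+d\le4d_0$. As $d_0$ was arbitrary, the result follows. □

The condition on separation rates holds, for instance, whenever the risky arms are Brownian and different states have different vectors of drifts. For two arms, Propositions 1 and 2 give an exact criterion.

**Corollary 1.** *In the two-armed model, talk is asymptotically efficient at every prior in $(0,1)$ if and only if $\nu=\infty$.*

## 5 Long Shots

I now use the two-armed model of Section 3, with $\rho>0$, and let the prior fall as the group grows. Write $\Gamma_N$ for the supremum of the players' average share over all equilibria.

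**Proposition 3.** *Let $\rho>0$, $\ell=\ell_N\to0$ and $\Delta=\Delta_N\le N^{-2}$.*

*(a) Suppose that $\lambda_1=\lambda_0$. Then $\Gamma_N\to0$ if $N^{5/6}\ell\to0$, and $\Gamma_N\to1$ if $N^{5/6}\ell\ge(\log N)^4$.*

*(b) Suppose that $\lambda_1>\lambda_0$. Then $\Gamma_N\to0$ if $N\ell\to0$, and $\Gamma_N\to1$ if $N\ell\ge(\log N)^4$.*

*The two negative statements hold for all Nash equilibria, all mediators and all $\Delta_N\le1$.*

Here is the intuition for the exponent, ignoring logarithms. A kink can make a player with odds $y$ work for a time of order $y^2$. At the prior, the whole group thus supplies only $N\ell^2$ units of experimentation, which is almost nothing. On an event of probability $e^{-x}$, it can be made to supply $x$ times as much. That amount produces convincing evidence with probability about $\exp(-1/(xN\ell^2))$. With the best choice of $x$, the chance of an initial discovery is about $\exp(-1/(\ell\sqrt N))$.

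Even so small a chance is useful, because a player who is asked to experiment may suspect that a discovery has been made. Her experiments make a discovery more likely, which makes further requests credible. In this way the probability of a discovery can grow at an exponential rate of order $(N\ell)^2$. The group succeeds in good time if $(N\ell)^2$ exceeds $1/(\ell\sqrt N)$, that is, if $\ell$ exceeds $N^{-5/6}$. With informative jumps, a few lucky arrivals are convincing, and the initial discovery is far easier.

Below, $C$ denotes constants that depend only on $\rho$, $\lambda_0$ and $\lambda_1$. The notation $A\gtrsim A'$ means $A\ge A'/C$, and $N$ is taken to be large.

### 5.1 Impossibility

The negative statement in (b) follows from the planner's cut-off.

*Proof of the negative statement in (a).* Put $\omega=N^{5/6}\ell\to0$ and $R=N^{1/3}$, and fix a Nash equilibrium.

*Step 1: A budget for incentives.* By the Cauchy–Schwarz inequality, the square of $\int g_t\,d(F_1-F_0)$ is at most $(e^{\rho\Delta}-1)\operatorname{Var}_{F_1}(g_t)$. Lemma 1 thus gives $\operatorname{Var}_{F_1}(g_t)\gtrsim\Delta(q_t-1)_+^2$ on $\{k_t=1\}$.

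Let $\sigma$ be a stopping time of the player. Her discounted risky time from $\sigma$ on lies in $[0,1]$, so its conditional variance under $\mathbb P_1$ is at most one. Observing the path of period $t\ge\sigma$ moves its conditional expectation by $\delta e^{-(t-\sigma)}(g_t-\int g_t\,dF_1)$. Martingale increments are orthogonal, so on $\{\sigma<\infty\}$,
$$\mathbb E_1\Big[\sum_{t\ge\sigma}e^{-2(t-\sigma)}\Delta\,k_t\,(q_t-1)_+^2\;\Big|\;\mathcal F_\sigma\Big]\le C.\tag{3}$$
Applied at the first date with any experimentation, (3) shows that nobody experiments unless $\Delta\le C\ell^2$. I may therefore assume that $N\Delta\le1$.

*Step 2: Optimism requires evidence.* Let $Z_t$ be the log-likelihood ratio, good state over bad, of all paths observed by anyone before date $t$. Then $e^{Z_t}=d\mathbb P_1/d\mathbb P_0$ on the complete history up to and including the choice of arms at $t$. In the good state, each experiment adds to $Z$ an independent normal increment with mean $\rho\Delta/2$ and variance $\rho\Delta$.

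Let $\tau$ be the first date with $Z_t\ge\log2$, and $\sigma_i$ the first date with $q^i_t\le1/(4\ell)$. Then
$$\mathbb P_1(\sigma_i=t<\tau)\le2\,\mathbb P_0(\sigma_i=t)\le\tfrac12\,\mathbb P_1(\sigma_i=t).$$
Hence $\mathbb P_1(\sigma_i=t)\le2\,\mathbb P_1(\sigma_i=t,\ \tau\le t)$, and
$$\mathbb E_1e^{-r\sigma_i}\le2\,\mathbb E_1e^{-r\tau}\quad\text{for every }r>0.\tag{4}$$
Write $Z=Z'+Z''$, where $Z'$ collects the experiments that each player $i$ performs before $\sigma_i$. If $\tau$ is finite, then $Z'_\tau\ge1/3$ or $Z''_\tau\ge1/3$. Put $\phi=\mathbb E_1e^{-R\tau}$.

*Step 3: Pessimistic players.* Fix $H>1$. Let $A_i=\sum_{t<\min(\sigma_i,H)}\Delta k^i_t$ and $A=\sum_iA_i$. Before $\sigma_i$, one has $q^i_t-1\ge1/(8\ell)$. By (3), the conditional expectation of what remains of $A_i$ at any date, including the current term, is at most $b_H=Ce^{2H}\ell^2$.

Expanding $A_i^n$ over ordered dates and conditioning successively gives $\mathbb E_1A_i^n\le n!\,b_H^n$. So $\mathbb E_1\exp(A_i/2b_H)\le2$, and by convexity $\mathbb E_1\exp(A/2Nb_H)\le2$.

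Let $\alpha=\ell\sqrt N=\omega/R$. Markov's inequality gives $\mathbb P_1(A>\alpha)\le2\exp(-\alpha/2Nb_H)$. On $\{A\le\alpha\}$, the drift of $Z'$ up to $H$ is at most $\rho\alpha/2\le1/12$, and its accumulated conditional variance is at most $\rho\alpha$. The exponential martingale inequality bounds the probability that $A\le\alpha$ and the martingale part reaches $1/4$ by $\exp(-1/(32\rho\alpha))$. Thus, for some $c_H>0$,
$$\mathbb P_1\Big(\max_{t\le H}Z'_t\ge\tfrac13\Big)\le3e^{-c_HR/\omega}.\tag{5}$$

*Step 4: Optimistic players.* Before $\tau$, the density $d\mathbb P_1/d\mathbb P_0$ is at most two. Therefore
$$\mathbb E_1[k^i_t;\ \sigma_i\le t<\tau]\le2\,\mathbb E_0[k^i_t;\ \sigma_i\le t]=2\ell\,\mathbb E_1[q^i_tk^i_t;\ \sigma_i\le t].$$
Use the inequality $q\le1+\sqrt R+(q-1)_+^2/\sqrt R$, together with (3), (4) and $2\le R\le1/\Delta$. This yields
$$\sum_i\sum_te^{-Rt}\Delta\,\mathbb E_1[k^i_t;\ \sigma_i\le t<\tau]\le\frac{CN\ell\,\phi}{\sqrt R}=C\omega\phi.$$
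The function $f(z)=z^2/(1+z^2)$ has bounded first and second derivatives. As $N\Delta\le1$, the conditional expected increment of $f(Z'')$ in a period is at most $C$ times the risky time that contributes to $Z''$ in that period. Summing the discounted increments up to $\tau$ gives $\mathbb E_1[e^{-R\tau}f(Z''_\tau);\ \tau<\infty]\le C\omega\phi$. Hence
$$\mathbb E_1\big[e^{-R\tau};\ \tau<\infty,\ Z''_\tau\ge\tfrac13\big]\le C\omega\phi.\tag{6}$$

*Step 5: Conclusion.* By (5) and (6),
$$\phi\le e^{-RH}+3e^{-c_HR/\omega}+C\omega\phi.$$
For large $N$ this implies $\phi\le4e^{-RH}$, so $\mathbb P_1(\tau\le H-1)\le4e^{-R}\to0$. As $H$ was arbitrary, $\mathbb E_1e^{-\tau}\to0$, uniformly over equilibria and mediators. Player $i$'s expected flow payoff is non-positive before $\sigma_i$. Her share is thus at most $\mathbb E_1e^{-\sigma_i}$, which tends to zero by (4). □

### 5.2 Equilibrium Construction

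Put $L=\log N$, $\varepsilon=N^{-5}$ and $M=\lfloor N/\sqrt L\rfloor$. A *verdict* is now a binary signal that is wrong with probability exactly $\varepsilon$ in each state. Any test whose two error probabilities are at most $\varepsilon$ can be garbled into a verdict. All durations are rounded up to multiples of $\Delta$. They are at least $N^{-2}$, so rounding at most doubles them.

Let $V(q)$ be the maximum of $G-qB$ for a lone player, and let $b=1/(4\bar q)$. A *bet centered at $c$* is a choice $s\in\{+1,-1\}$ between two ways of hearing about a verdict at a settlement date $T\le1$:

- If $s=+1$, a bad verdict is disclosed with probability $1-b/c$.
- If $s=-1$, a good verdict is disclosed with probability $V(b)$.

In all other cases the player hears nothing. Given the state, the verdict is independent of her history before $T$. The two options are designed to be equally good, up to errors in the verdict, when her odds against are $c$.

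A *stint* is an interval without messages, at whose end she makes her choice. Right after the choice, the mediator may, with probability at most $\varepsilon$ and independently of everything else, tell her that the bet is replaced by some other continuation. Otherwise she receives no information before $T$.

**Lemma 3.** *There are constants $\eta,\eta'>0$ with the following property. Consider a stint of length $t\ge N^{-2}$ with a bet centered at $c\ge1/\eta'$, where $c\sqrt t\le\eta'$. Let $\xi_0$ and $\xi$ be the values of $1-q/c$ at the start and the end of the stint, where $q$ denotes the player's odds against. Under optimal behavior, conditional on her history at the start,*
$$\mathbb E_1[s\,\xi]\ge\eta\sqrt t-13\,|\xi_0|\,\mathbf 1_{\{|\xi_0|>1/4\}}.$$

*Proof.* See Appendix. □

The next lemma supplies the initial discovery. Let $x=\lceil N^{1/3}\rceil$ in case (a) and $x=1$ in case (b), and put $t_0=x/N^2$. In both cases, the hypothesis of the positive statement implies $\ell\ge L^4\sqrt x/(2N)$.

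**Lemma 4.** *Under this hypothesis, the mediator can offer bets to $M$ players, the* scouts, *such that the following holds for suitable optimal strategies. At date $xt_0$, she knows whether an event $\mathcal A$ has occurred, where*
$$\mathbb P_1(\mathcal A)\ge\exp(-CxL^{5/2}),\qquad\mathbb P_0(\mathcal A)\le\varepsilon\,\mathbb P_1(\mathcal A).$$

*Proof.* See Appendix. □

*Proof of the positive statements in Proposition 3.* Two teams operate independently, and each produces a verdict by date $T$. Each team's bets are settled with the other's verdict. All remaining players learn a verdict at $T$, which gives them a share of at least $e^{-T}(1-\varepsilon-\varepsilon/\ell)$. Team members get at least zero. By Lemma 2, it suffices to build an admissible protocol with teams of size $o(N)$ and with $T\to0$.

*High priors.* Suppose that $\ell\ge N^{-2/5}$. Give each of a team's $M$ members one stint of length $T=N^{-9/10}$, with a bet centered at $1/\ell$. Here $1-\xi$ is the likelihood ratio, bad state over good, of her observations. Lemma 3 gives
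$$\mathbb P_1(s=+1)-\mathbb P_0(s=+1)=\tfrac12\,\mathbb E_1[s\xi]\gtrsim\sqrt T.$$
Since $MT/L\to\infty$, Hoeffding's inequality shows that the choices yield a verdict.

*Low priors: the protocol.* Suppose that $\ell<N^{-2/5}$. A team consists of $M$ scouts and $M$ *testers*. Put
$$K=\lceil xL^{11/4}\rceil,\qquad t_1=\frac1{xL^3},\qquad n=\lceil M\ell L\sqrt x\rceil,\qquad f=\frac nM,\qquad\pi=\frac1{2^K-1}.$$
Then $f\to0$, $\varepsilon/f\to0$ and $nt_1\gtrsim L^{3/2}$. The scouts' work is followed by $K$ rounds of length $t_1$, so $T=xt_0+Kt_1\to0$.

By thinning the event in Lemma 4, the mediator obtains an *alarm* that has probability $a_1=\pi$ in the good state and $a_0\le\varepsilon\pi$ in the bad state. She secretly draws a uniformly random panel of $n$ testers. She also draws a round $J\in\{1,\dots,K\}$, with $\mathbb P(J=j)=2^{j-1}\pi$. She then calls testers privately, as follows.

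- If there is an alarm, all testers are called in round 1.
- Otherwise, the panel is called in round $J$. If its verdict is good and $J<K$, all other testers are called in round $J+1$.

In either case, the team's verdict is computed from the panel's choices alone. A tester called in round $j$ has that round as her stint, with a bet centered at a number $c_j$ defined next. A tester who is never called hears nothing.

*The testers' problem.* Suppose that the panel yields an exact verdict in whichever round it is called. Put $v_1=1-\varepsilon$ and $v_0=\varepsilon$. In state $\theta$, a given tester is then called in round $j$ with probability
$$P_\theta(1)=a_\theta+(1-a_\theta)\pi f,\qquad P_\theta(j)=(1-a_\theta)\,2^{j-1}\pi\,\big(f+\tfrac12(1-f)v_\theta\big)\quad(j\ge2).$$
These probabilities do not depend on her behavior. Define $c_j=P_0(j)/(\ell P_1(j))$, her odds against if she is called in round $j$ without having experimented. The ratio $P_0(j)/P_1(j)$ is asymptotic to $f$ for $j=1$, and to $2f$ for $j\ge2$. So $c_j$ is of order $L\sqrt x$, uniformly in $j$. In particular, $c_j\to\infty$ and $c_j\sqrt{t_1}\to0$.

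Let all testers use the same optimal strategy for this decision problem. It remains to check that the panel does yield a verdict.

*The panel's verdict.* A tester may experiment before she is called. Let $u$ be her risky time before $T$ if no call comes. In the bad state, no call comes with probability at least $1/2$, independently of her own observations. Her share is non-negative, so $B\le\ell$, and hence $\mathbb E_0u\le2e\ell$.

If she is called in round $j$, then $1-\xi_0$ is the likelihood ratio of her earlier experiments. By inequality (7) in the Appendix,
$$\mathbb E_1|\xi_0|\le C\sqrt\ell=o(\sqrt{t_1}).$$
Lemma 3 now gives, conditional on a call in round $j$,
$$\mathbb P_1(s=+1)-\mathbb P_0(s=+1)=\tfrac12\,\mathbb E_1[s\xi]\gtrsim\sqrt{t_1}.$$
Given the state, the alarm and the mediator's draws, the panel's choices are independent. Their law depends only on the state and the round. As $nt_1/L\to\infty$, Hoeffding's inequality provides for each round a test with error probabilities at most $\varepsilon$. The mediator garbles it into a verdict.

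Every player thus faces exactly the decision problem for which her strategy was chosen. Every message sequence that is possible in one state is possible in the other. The protocol is admissible. □

## 6 Conclusion

A large group need not watch its members in order to make them explore. When short experiments separate states at an infinite rate, access to what others have found is a sufficient reward, and cheap talk can deliver it. When the rate is finite, no system of communication starts experimentation in the two-armed model at low priors. The model with conclusive successes is of the second kind, so observable actions play a role there that they do not play under Brownian learning.

The positive results concern the best equilibria of large groups with short periods. Babbling remains an equilibrium, and I make no efficiency claim for a fixed number of players. The constructions use private messages and guard against unilateral deviations only. I do not know what can be achieved when all talk is public. The logarithmic gaps in Proposition 3 also remain open, as does the exact threshold prior for inconclusive Poisson news without a diffusion.

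## Appendix

### Proof of Lemma 2

The argument combines jointly controlled lotteries (Aumann and Maschler 1995) with majority voting, a familiar device in unmediated communication (see Gerardi 2004).

In the first round of talk at each date, players address their reports to the three editors jointly. A message outside the protocol's finite set is read as a default report. In the second round, each editor sends an independent uniform number to the three editors jointly. The sum modulo one serves as the mediator's randomization. In the third round, each editor computes the mediator's messages from this common record and sends them to their recipients. Editors do so after every history. On all other channels, players send a constant message and regard any departure as uninformative.

A recipient decodes her three messages by majority. If there is no majority, or if the result has probability zero given her earlier decoded messages and reports, she substitutes a fixed message of positive probability. She believes that the decoded message is the one the protocol prescribed, and that any discrepancy was a slip unrelated to the state. She then follows her strategy from the protocol. By admissibility, her beliefs are well defined and her behavior is sequentially rational.

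After any history, an editor expects the other two editors to conform. She can then alter neither the distribution of the lottery nor any decoded message, so her prescribed messages are optimal. After reports of probability zero, give her a limit of the beliefs that arise from small, state-independent errors in reporting. As there are finitely many sequences of reports, these limits exist along a common subsequence. Her arm choices affect nobody else, and she takes them from an optimal policy for her own dynamic program. □

### Likelihood ratios

In the model of Section 5, the likelihood ratio, bad state over good, of an uninterrupted experiment of length $t$ is
$$\Lambda_t=\exp\big(\sqrt\rho\,W_t-\tfrac12\rho t+(\lambda_1-\lambda_0)t\big)\,(\lambda_0/\lambda_1)^{\mathcal N_t}.$$
Here $W$ is a standard Brownian motion under $\mathbb P_1$, and $\mathcal N_t$ counts the jumps. The last factor is one if there is no jump.

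Under any behavior during an interval of length $t\le1$ without messages, the likelihood ratio is $\Lambda=\Lambda_u$. The risky time $u\le t$ is a stopping time of the concatenated risky path. Then
$$\mathbb E_1(\Lambda-1)^2\le Ct,\qquad\mathbb E_1|\Lambda-1|\le C\sqrt{\mathbb E_0u},\qquad\mathbb E_1(\Lambda-1)^4\le Ct^2\ \text{ if }\lambda_1=\lambda_0.\tag{7}$$
The first and third bounds follow from the formula for $\Lambda_t$ and optional stopping. The second is Pinsker's inequality, because by Wald's identity $\mathbb E_0\log\Lambda$ is a finite constant times $\mathbb E_0u$. Since $\rho>0$, the formula also gives
$$\mathbb P_1(\Lambda_t\le1-3\sqrt t)\gtrsim1\quad\text{for small }t.\tag{8}$$

### Proof of Lemma 3

The function $V$ is convex, non-increasing and 1-Lipschitz, with values in $[0,1]$. It satisfies $V(q)\ge1-q$ and $V(\bar q)=0$. As $V(2b)\ge1/2$, its slope on $[0,2b]$ is at most $-1/(2\bar q)$. Take $\eta'$ so small that $c\ge32\bar q$, and put $\beta=b/c\le1/10$.

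*Step 1: The two options.* Let $w\le1$ be the time from the choice to the settlement. Let $U_\pm(q)$ be the maximum of $G-qB$ after each choice, if the bet is never replaced and the verdict is always correct. Waiting for the settlement gives
$$U_+(q)\ge e^{-w}V(\beta q),\qquad U_-(q)\ge e^{-w}V(b).$$
I claim that both hold with equality for $q\ge16\bar q$.

Under the option $-1$, the disclosure adds at most $e^{-w}V(b)$ to the value of the policy that the player follows when she hears nothing. The latter value is at most $V(q)=0$.

Under the option $+1$, let $u$ be her risky time before the settlement and $\Lambda$ its likelihood ratio. Her value is at most
$$\mathbb E_1u-e^{-1}q\,\mathbb E_0u+e^{-w}\,\mathbb E_1V(\beta q\Lambda).$$
A lone player with odds $\beta q$ can perform the same experiments without pauses and then continue optimally. Hence
$$\mathbb E_1V(\beta q\Lambda)\le V(\beta q)+\mathbb E_1u+\beta q\,\mathbb E_0u.$$
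A lone player with odds $\bar q$ can perform them and then stop, and her value is zero. Since $u/2\le1-e^{-u}\le u$, this gives $\mathbb E_1u\le2\bar q\,\mathbb E_0u$. The value of the option is therefore at most $e^{-w}V(\beta q)+(4\bar q-q/4)\,\mathbb E_0u$, which proves the claim.

Write $\xi=1-q/c$, $U_0=e^{-w}V(b)$ and $\kappa=b/(2e\bar q)$. For all $q\ge0$,
$$U_0+\kappa\xi_+\le\max\{U_+(q),U_-(q)\}\le U_0+2\xi_+,\tag{9}$$
where the upper bound is trivial for $q<c/2$. Moreover, for $q\ge16\bar q$,
$$U_+(q)-U_-(q)\text{ has the sign of }\xi\text{ and modulus at least }\kappa\min\{|\xi|,1\}.\tag{10}$$
Errors in the verdict and a possible replacement change the value of either option by at most $2\varepsilon(1+q)$. The hypotheses imply $\varepsilon c\le t$.

*Step 2: The belief ends away from the center.* Suppose that $|\xi_0|\le1/4$. If $|\xi_0|\ge\sqrt t$, then $\mathbb E_1|\xi|\ge\sqrt t$, because $q$ is a $\mathbb P_1$-martingale.

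If $|\xi_0|<\sqrt t$, experimenting throughout the stint would give $\mathbb E_1\xi_+\ge\sqrt t/C$, by (8). By (9), this strategy is worth at least $e^{-t}(U_0+\kappa\sqrt t/C)-O(ct)$. The optimal strategy is worth at most $e^{-t}(U_0+2\,\mathbb E_1\xi_+)+O(t)$. Since $ct\le\eta'\sqrt t$, optimal behavior satisfies $\mathbb E_1|\xi|\gtrsim\sqrt t$ when $\eta'$ is small.

*Step 3: The choice follows the belief.* By (10), on $\{|\xi|\le1/2\}$ the choice $s$ can differ from the sign of $\xi$ only if $|\xi|=O(t)$. On $\{|\xi|>1/2\}$, one has $|\xi|\le8(\xi-\xi_0)^2$, and the latter has expectation $O(t)$ by (7). Therefore
$$\mathbb E_1[s\xi]\ge\mathbb E_1|\xi|-O(t)\ge\eta\sqrt t$$
for a suitable $\eta\le1$ and small $\eta'$.

Finally, suppose that $|\xi_0|>1/4$. Then $\mathbb E_1|\xi|\le2+|\xi_0|\le9|\xi_0|$ and $\eta\sqrt t\le4|\xi_0|$, so the stated inequality holds in this case too. □

### Proof of Lemma 4

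Write $q_0=1/\ell$. Then $q_0\to\infty$ and $q_0\sqrt{t_0}\to0$.

*Case (a).* Scouts have up to $x$ consecutive stints of length $t_0$. Let $s_j$ be a scout's $j$th choice, let $S_j=s_1+\dots+s_j$, and put $h=\eta\sqrt{t_0}/2$. Her $j$th bet is centered at
$$c_j=q_0(1-hS_{j-1}).$$
Since $hx\to0$, one has $c_j/q_0\to1$ uniformly. After each of the first $x-1$ stints, the mediator tosses one coin for the whole team. With probability $\varepsilon$, the current bets are void and the next stint begins. Otherwise they stand, and the scouts are asked nothing more. All scouts use the same optimal strategy.

Condition on all $x$ stints taking place. This event has probability $\varepsilon^{x-1}$ in each state. Let $q_j$ be a scout's odds against after stint $j$. Then $\zeta_j=1-q_j/q_0$ is a $\mathbb P_1$-martingale, and in stint $j$,
$$\xi_0=\frac{q_0}{c_j}(\zeta_{j-1}-hS_{j-1}),\qquad\xi=\frac{q_0}{c_j}(\zeta_j-hS_{j-1}).$$
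On $\{|\xi_0|>1/4\}$, one has $|\xi_0|\le10\zeta_{j-1}^2$. By (7), the correction term in Lemma 3 thus has expectation $O(xt_0)=o(\sqrt{t_0})$. Multiplying that lemma's inequality by $c_j/q_0$ and taking expectations gives
$$\mathbb E_1[s_j(\zeta_j-hS_{j-1})]\ge h.$$
Write $S=S_x$. Sum over $j$, using $\mathbb E_1[s_j\zeta_j]=\mathbb E_1[s_j\zeta_x]$ and $\sum_js_jS_{j-1}=(S^2-x)/2$. The result is
$$\mathbb E_1[S\zeta_x]\ge\tfrac h2\big(x+\mathbb E_1S^2\big)\ge h\sqrt{x\,\mathbb E_1S^2}.$$
The first inequality also shows that $\mathbb E_1S^2>0$.

Let $Y=\mathbb E_1[\zeta_x\mid S]$. The Cauchy–Schwarz inequality gives $\mathbb E_1Y^2\ge h^2x$, and (7) gives $\mathbb E_1Y^4\le C(xt_0)^2$. By Hölder's inequality,
$$\mathbb E_1|Y|\ge\frac{(\mathbb E_1Y^2)^{3/2}}{(\mathbb E_1Y^4)^{1/2}}\gtrsim\sqrt{xt_0}\ge\frac xN.$$
The total variation distance between the laws of $S$ in the two states is $\mathbb E_1|Y|/2$. The mediator can therefore garble each scout's $S$ into a sign with mean $\gamma$ in the good state and $-\gamma$ in the bad state, where $\gamma=x/(CN)$. Given the state, these signs are independent.

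Let $n^*$ be the least integer that is at least $3L/\gamma$ and has the parity of $M$. For large $N$, $n^*\le M$. Let $\mathcal A$ be the event that all stints take place and the signs sum to at least $n^*$. Each such profile of signs is at least $e^{2\gamma n^*}\ge1/\varepsilon$ times as likely in the good state as in the bad one.

In the good state, the sum stochastically dominates a sum of $M$ fair signs. By the entropy bound for binomial coefficients, the latter equals $n^*$ with probability at least $(M+1)^{-1}\exp(-(n^*)^2/M)$. Finally,
$$\frac{(n^*)^2}{M}\le\frac{CNL^{5/2}}{x^2}\le CxL^{5/2}.$$
Multiplying by $\varepsilon^{x-1}$ gives the required bound on $\mathbb P_1(\mathcal A)$.

*Case (b).* Put $\chi=\lambda_0/\lambda_1<1$. Each scout has one stint of length $t_0$, after which she makes choices for two bets. The first is centered at $q_0$ and the second at $q_0(1+\chi)/2$. She is then told which bet counts. It is the second with probability $\varepsilon$. All scouts use the same optimal strategy, which breaks ties in favor of $+1$.

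Let $u$ be a scout's risky time during the stint. Lemma 3, applied to the first bet, gives $\mathbb E_1|\Lambda-1|\ge\eta\sqrt{t_0}$. By (7), it follows that $\mathbb E_0u\gtrsim t_0$. Also $|\mathbb E_1u-\mathbb E_0u|\le t_0\,\mathbb E_1|\Lambda-1|=o(t_0)$.

In state $\theta$, she sees exactly one jump with probability $\lambda_\theta\mathbb E_\theta u+O(t_0^2)$, and more than one with probability $O(t_0^2)$. Except on an event of probability $o(t_0)$ in either state, the continuous factor of $\Lambda$ is within $t_0^{1/4}$ of one. Outside that event, her second choice is determined as follows.

- Without a jump, her odds are $(1+o(1))q_0$, and she chooses $-1$ by (10).
- After exactly one jump, her odds are $(\chi+o(1))q_0$. If $\chi>0$, she chooses $+1$ by (10). If $\chi=0$, she knows the state, is indifferent, and chooses $+1$.

Her second choice is therefore $+1$ with probability $\lambda_\theta\mathbb E_\theta u+o(t_0)$. In the good state this is at least $t_0/C$. The ratio of the bad-state to the good-state probability tends to $\chi$.

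Fix $\lceil C'L\rceil$ scouts, and let $\mathcal A$ be the event that all of them choose $+1$ in the second bet. For a large enough constant $C'$, one has $\mathbb P_0(\mathcal A)\le\varepsilon\,\mathbb P_1(\mathcal A)$, while $\mathbb P_1(\mathcal A)\ge\exp(-CL^2)$. □
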